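# Bayesian Learning Tracks Nash Equilibrium When Independent Private Payoffs Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian learning in finite games whose privately known payoffs never stop changing. Actions are observed. The players' payoff processes are mutually independent and have commonly known laws, which need not be Markov or have densities. We measure how much a player could gain by departing from the public expectations in the complete information game with the current payoffs. In every Bayesian equilibrium, the long-run average of this expected gain is at most a constant times the root mean square movement of her payoffs over one planning horizon. The constant is polynomial in the number of her payoff parameters and does not depend on the prior or the discount factor. No regularity condition is needed, and the linear order is best possible. The result follows from a finite-horizon bound by the length of the payoff path in the $L\log L$ norm, which cannot be replaced by the $L^1$ norm.

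## 1. Introduction

In the model of Jordan (1991), payoff functions are drawn once, independently across players, and each player sees only her own. Myopic Bayesian players then come to hold Nash equilibrium expectations. Jordan (1992) proved that, under nearly uniform priors, any subsequence of expectations that approaches a regular equilibrium does so exponentially. His reason for studying the rate was that rapid learning would justify Nash equilibrium as an approximation when information is decentralized.

If costs and tastes keep changing, learning never ends, and the relevant question is the size of the error that persists. An exponential rate suggests an error proportional to the speed of change. Jordan's theorem does not yield this conclusion. Its constants depend on the game and the path, and moving payoffs pass through irregular games at which equilibria disappear. Random drift also destroys the near uniformity of beliefs on which the proof rests.

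We prove that the error is nevertheless at most proportional to the speed of change. Assume observed actions and independent private payoff processes with commonly known laws. A player's *Nash gap* is her gain from deviating from the public expectations, in the game in which the current payoffs are known and remain fixed. Suppose that she has discount factor $\delta$, and that her $d$ payoff parameters move by at most $\eta$, in root mean square, over any $\lceil 1/(1-\delta)\rceil$ or fewer periods. Then her long-run average expected gap is $O(d^{11}\eta)$ in every equilibrium (Corollary 3.2). For myopic players, this order cannot in general be improved even by announcing all past payoffs. Theorem 3.1 gives a finite-horizon bound that also covers rare jumps and inexact optimization.

Jordan (1995) and Kalai and Lehrer (1993) treat forward-looking players with fixed payoffs, and Sandroni and Smorodinsky (1999) give rates under absolute continuity. The literature on time-varying games studies no-regret algorithms, which need no prior. It obtains Nash tracking in special classes, such as monotone, zero-sum and potential games (Duvocelle et al. (2023), Zhang et al. (2022), Anagnostides et al. (2023)). In general games it tracks correlated or coarse correlated equilibria (Anagnostides et al. (2023), Crippa, Gur and Light (2025)). We know of no earlier bound of the present kind for Nash equilibrium in general finite games.

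The closest techniques come from single-agent problems. Paes Leme et al. (2021) track a moving scalar from binary responses. Gollapudi et al. (2021), Cai et al. (2026) and Sakaue (2026) learn a fixed linear objective from optimal choices with bounded total regret. Those authors design the learner, whereas here Bayes' rule and the equilibrium dictate it. Relative entropy bounds have been applied to changing types by Ekmekci, Gossner and Wilson (2012), and to changing bandit problems by Min and Russo (2023). However, no argument that uses only the metric structure of the types can prove our bound (Proposition 4.3). Like Jordan, we must use the linearity of expected payoffs.

Our result, like Jordan's, concerns expectations rather than the strategies of individual types. It does not imply his exponential rate. We have not tried to optimize the power of $d$.

Section 2 sets out the model. Section 3 states and proves the main result, and Section 4 gives lower bounds. The analytical work is done in an appendix.

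## 2. Changing Payoffs and the Nash Gap

Throughout, $|\cdot|$ is the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**2.1 Definitions:** Player $p\in\{1,\dots,n\}$ has a finite action set $S_p$ and a discount factor $\delta_p\in[0,1)$. The profile $s_t$ chosen in period $t$ is publicly observed, and $s^t=(s_1,\dots,s_t)$.

All of player $p$'s private information, including her randomizing devices, is generated by a random element $\omega_p$ with law $\mu_p$. She learns it according to a filtration $(\mathcal F_{pt})_t$. The elements $\omega_1,\dots,\omega_n$ are independent. A *strategy* specifies an $\mathcal F_{pt}$-measurable action for each $t$ and each $s^{t-1}$. Her payoff in period $t$ is
$$\langle\theta_{pt},f_p(s^t)\rangle .$$
Here $f_p$ is a known function with values in the unit ball of $\mathbb R^d$. The *type* $\theta_{pt}=\theta_{pt}(\omega_p,s^{t-1})\in\mathbb R^d$ is $\mathcal F_{pt}$-measurable for each $s^{t-1}$.

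**2.2 Remarks:** In the *normal form case*, $d=\#\prod_qS_q$ and $f_p(s^t)$ is the unit vector indexed by $s_t$. Then $\theta_{pt}$ is the current payoff function. Jordan's model has constant types and $\delta_p=0$.

In general $d$ may be much smaller than the normal form. Publicly observed shocks can be represented as the actions of a player with zero payoffs. They enter through $f_p$, so they may affect all players and change at any speed.

**2.3 Definitions:** Fix a strategy profile. Let $\Omega_p(s^t)$ be the set of $\omega_p$ for which $p$'s strategy prescribes her recorded actions along $s^t$. Let $\varphi_p(\cdot\mid s^t)$ be the distribution of her next action under $\mu_p(\cdot\mid\Omega_p(s^t))$, defined arbitrarily if $\Omega_p(s^t)$ is null. The behavior strategies $\varphi=(\varphi_p)_p$ are the *expectations*.

The event that $s^t$ occurs is $\prod_p\Omega_p(s^t)$. This has three consequences at every history of positive probability.

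* The $\omega_p$ remain independent, and $\varphi$ generates the conditional law of future play.
* The conditional law of $\omega_p$ depends on $s_t$ only through $p$'s own action.
* Whatever continuation $p$ adopts, the other players' actions are distributed according to $\varphi_{-p}$.

**2.4 Definitions:** We now fix a player $p$ and usually drop her subscript. Put
$$\hat f_t=(1-\delta)\sum_{\tau\ge t}\delta^{\tau-t}f(s^\tau).$$
For a behavior strategy $\beta$, let $\bar f_t(\beta)$ be the expectation of $\hat f_t$ when $(\beta,\varphi_{-p})$ is played after $s^{t-1}$. The *Nash gap* is
$$g_t=\sup_\beta\ \langle\theta_t,\ \bar f_t(\beta)-\bar f_t(\varphi_p)\rangle .$$
All players' gaps vanish exactly when $\varphi$ is a Nash equilibrium of the complete information continuation game with types frozen at their current values. If $\delta=0$, this is the usual gap in the current one-period game.

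The *optimization error* $\varepsilon_t$ is the supremum of the increases in
$$E\Big[(1-\delta)\sum_{\tau\ge t}\delta^{\tau-t}\langle\theta_\tau,f(s^\tau)\rangle\Big]$$
that $p$ can obtain by changing her strategy from period $t$ on. She *optimizes* if $\varepsilon_t=0$ for all $t$. In a *Bayesian equilibrium* every player optimizes.

**2.5 Definitions:** The $L\log L$ norm of a random vector $Z$ is
$$\|Z\|_*=\inf_{b>0}\big\{b+E\big[|Z|\log(e+|Z|/b)\big]\big\}.$$
It satisfies $E|Z|\le\|Z\|_*\le3(E|Z|^2)^{1/2}$. If $|Z|\le\eta$ and $\Pr(Z\ne0)\le q\le 1$, then $\|Z\|_*\le C\eta q\log(e/q)$.

Let $\Delta_1=|\theta_1|$. For $t\ge2$, let $\Delta_t(\omega_p)$ be the maximum of $|\theta_t-\theta_{t-1}|$ over histories. The *path length* is
$$V_T=\sum_{t\le T}\|\Delta_t\|_*+\sum_{t>T}\delta^{t-T}\|\Delta_t\|_* .$$
The *planning horizon* is $k=\lceil1/(1-\delta)\rceil$. The type has *movement at most $\eta$* if
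$$E\big[\max_{\text{histories}}|\theta_{t+j}-\theta_t|^2\big]\le\eta^2\qquad\text{for all }t\text{ and all }1\le j\le k .$$
The maxima are superfluous when play does not affect types.

## 3. The Main Result

**3.1 Theorem:** In the model of 2.1, for every strategy profile, every player, and every $T$ with $V_T<\infty$,
$$\sum_{t=1}^TE g_t\ \le\ \frac{Cd^{11}}{1-\delta}\,V_T+4\sum_{t=1}^T\varepsilon_t .$$

To state a consequence in terms of distance, we recall Jordan's regularity condition. Given an equilibrium of a normal form game, let $h(\sigma)$ list the payoff differences among each player's equilibrium actions, the probabilities of her other actions, and one minus her total probability. The equilibrium is *regular* if the derivative of $h$ is nonsingular there and all unused actions are strictly inferior.

**3.2 Corollary:** In the model of 2.1:

i) Suppose that a player optimizes, that $\|\theta_1\|_*<\infty$, and that her type has movement at most $\eta$. Then
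$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TEg_t\le Cd^{11}\eta .$$

ii) Consider a Bayesian equilibrium in the normal form case with every $\delta_p=0$. Suppose that $(\theta_{pt})_p$ always lies in a compact set $\mathcal K$ of games all of whose equilibria are regular. Let $\mathcal N_t$ be the set of Nash equilibria of the period $t$ game. Then, for a constant $C_{\mathcal K}$ depending only on $\mathcal K$,
$$\sum_{t=1}^TE\operatorname{dist}\big(\varphi(\cdot\mid s^{t-1}),\mathcal N_t\big)\le C_{\mathcal K}\sum_pV_{pT}.$$

**3.3 Remarks:** A scalar problem motivates the proof. Let an unknown threshold have distribution function $F$, and suppose that an action reveals on which side of the median it lies. With $H$ the binary entropy function, the observation lowers $\int H(F(z))\,dz$, on average, by at least a constant times the mean distance from the median. That distance is proportional to the Nash gap. Drift replenishes the integral, so the total gap can be charged to the total drift.

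With several parameters, beliefs may remain wide in one direction while play repeatedly tests a very narrow one. These directions can rotate, and rare types can dominate the variance. The Appendix constructs a function $\Phi$ of the belief that fits an ellipsoid to the *first* absolute moments at every scale. Lemma A.4 bounds the increase in $\Phi$ caused by drift. Lemma A.7 shows that $\Phi$ must fall when a player profits from her private information.

**Proof of the Theorem:** Write $G_t=Eg_t$ and $\bar f_t=\bar f_t(\varphi_p)=E[\hat f_t\mid s^{t-1}]$. Define
$$I_t=E\langle\theta_t,\hat f_t-\bar f_t\rangle,\qquad u_t=E\big\langle\theta_t,\ E[\hat f_t\mid s^{t+k-1}]-\bar f_t\big\rangle,\qquad W_t=\sum_{\tau=t+1}^{t+k}\|\Delta_\tau\|_* .$$

*Step 1: incentives.* Given $\omega_p$ and $s^{t-1}$, the player's continuation is one of the strategies $\beta$ in 2.4. Hence $I_t\le G_t$.

She could instead switch in period $t$ to a continuation that is arbitrarily close to optimal for the frozen type $\theta_t$. This choice can be made measurably, since finitely many pure continuations suffice for any given relative accuracy. Under any strategy, freezing the type changes the normalized continuation payoff by at most $\sum_{\tau>t}\delta^{\tau-t}\Delta_\tau$. Therefore
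$$G_t\le I_t+\varepsilon_t+2\sum_{\tau>t}\delta^{\tau-t}E\Delta_\tau .$$
Next, $\hat f_t-E[\hat f_t\mid s^{t+k-1}]=\delta^k(\hat f_{t+k}-\bar f_{t+k})$, so $I_t\le u_t+\delta^k(I_{t+k}+2W_t)$. Since $\delta^k\le1/2$,
$$G_t\le u_t+\tfrac12G_{t+k}+W_t+\varepsilon_t+2\sum_{\tau>t}\delta^{\tau-t}E\Delta_\tau. \tag{1}$$

*Step 2: two martingales.* Condition on a history $s^{t-1}$ of positive probability. Reveal each of the next $k$ profiles in two steps, first $p$'s action and then the others' actions. This gives finite $\sigma$-fields $\mathcal H_0\subset\dots\subset\mathcal H_{2k}$. By 2.3, the conditional law of $\theta_t$ changes only at odd steps. Let $a_j=E[\hat f_t\mid\mathcal H_j]$, so that $|a_j|\le1$.

For $x\in\mathbb R^d$, let $v_j(x)$ be the supremum, over $p$'s continuations against $\varphi_{-p}$, of the expectation of $\langle x,\hat f_t\rangle$ when the first $j$ steps are taken as given. It is continuous in $x$, and $v_j(x)\ge\langle x,a_j\rangle$. At odd steps $v_j(x)\le v_{j-1}(x)$. At even steps $E[v_j(x)\mid\mathcal H_{j-1}]=v_{j-1}(x)$. Hence
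$$Y_j(x)=v_j(x)-\langle x,a_j\rangle+\sum_{i\le j,\ i\text{ odd}}\big(v_{i-1}(x)-v_i(x)\big)$$
is a nonnegative martingale. Its odd increments are $-\langle x,a_j-a_{j-1}\rangle$. Moreover $Y_0(\theta_t)=g_t$, and $Y_0$ is 2-Lipschitz.

*Step 3: the potential.* Let $\zeta$ be uniform on the ball of radius $\rho$ and independent of everything else. Put $X_t=\theta_t+\zeta$. The law of $X_t$ given any history of positive probability is admissible in the sense of A.1. Let $\Phi_t=E\,\Phi(X_t\mid s^{t-1})\ge0$.

Step 2 verifies the hypotheses of Lemma A.7. Averaging its conclusion over $s^{t-1}$ gives
$$u_t\le\tfrac14(G_t+2\rho)+Cd^{10}\log^2(2d)\,\big[\Phi_t-E\,\Phi(X_t\mid s^{t+k-1})\big].$$
Apply Lemma A.4(i) to each of the next $k$ increments of the type, conditionally on $s^{t+k-1}$ and with the same $b$ at every history. Averaging and then optimizing $b$ gives
$$\Phi_{t+k}\le E\,\Phi(X_t\mid s^{t+k-1})+C\sqrt d\,W_t .$$
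Thus
$$u_t\le\tfrac14(G_t+2\rho)+Cd^{10}\log^2(2d)\,\big[\Phi_t-\Phi_{t+k}+C\sqrt d\,W_t\big]. \tag{2}$$
Taking $P=\rho I$ in the definition of $\Phi$ shows that $\Phi(\zeta)\le C\rho$. Lemma A.4(i) then gives $\Phi_t\le C\rho+C\sqrt d\,V_T$ for $t\le T$.

*Step 4: summation.* Add (1) and (2) over $t\le T-k$. For the at most $k$ remaining periods use $G_t\le2E|\theta_t|\le2V_T$. The differences $\Phi_t-\Phi_{t+k}$ telescope, leaving at most $k$ positive terms. The $W_t$ sum to at most $kV_T$, and the last terms in (1) sum to at most $2V_T/(1-\delta)$. Letting $\rho\to0$, we obtain
$$\sum_{t\le T}G_t\le\tfrac34\sum_{t\le T}G_t+Cd^{11}kV_T+\sum_{t\le T}\varepsilon_t .$$
Since $k\le2/(1-\delta)$, the Theorem follows. ■

**Proof of the Corollary:** For (i), replace $\theta_t$ by its value in the most recent of the periods $1,k+1,2k+1,\dots$, and keep the strategies unchanged. The new path length is at most $\|\theta_1\|_*+3\eta(T/k+C)$. The new optimization errors are at most $2\eta$, and each expected gap changes by at most $2\eta$. Apply the Theorem and use $k(1-\delta)\ge1$.

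For (ii), it suffices to show that the distance of a mixed profile from the equilibrium set is at most $C_{\mathcal K}$ times the sum of the players' gaps. Otherwise there are games in $\mathcal K$ and profiles $\sigma_j$ for which the ratio of total gap to distance tends to zero. Along a subsequence the games converge, and $\sigma_j$ converges to a regular equilibrium $\sigma^\circ$ of the limit game.

Let $h_j$ be the map $h$ for the $j$th game and the support of $\sigma^\circ$. By regularity and the implicit function theorem, for large $j$ that game has an equilibrium within $O(|h_j(\sigma_j)|)$ of $\sigma_j$. Under $\sigma_j$, the actions in the support of $\sigma^\circ$ have probabilities bounded away from zero, and the other actions have payoff shortfalls bounded away from zero. So $|h_j(\sigma_j)|$ is at most a fixed multiple of the total gap, a contradiction. ■

## 4. Lower Bounds

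In this section the *average gap* is $\liminf_T T^{-1}\sum_{t\le T}Eg_t$. The first example shows that the $L\log L$ norm gives the right order for both frequent and rare changes, even near a regular equilibrium.

**4.1 Proposition:** For $0<\eta\le1/6$ and $0<q\le1$, there is a myopic $2\times2$ example with $\Delta_t\le C\eta$ and $\Pr(\Delta_t\neq0)\le q$ for $t\ge2$, in which the equilibrium expectations are unique and the average gap is at least $c\eta q\log(e/q)$. If $q=1$, every mixed profile chosen on the basis of past payoffs and actions has expected total gap at least $c\eta$.

**Proof:** Actions are $0$ and $1$, and payoffs are $s_1(s_2-z_{1t})$ and $s_2(z_{2t}-s_1)$. Each threshold $z_{pt}$ starts uniform on $J=[\frac12-\eta,\frac12+\eta]$ and is redrawn uniformly with probability $q$ in each period.

Let $x_p$ be the expected probability of action 1, and let $F_p$ be the conditional distribution function of $z_{pt}$, which is continuous. Equilibrium requires $x_1=F_1(x_2)$ and $x_2=1-F_2(x_1)$. By monotonicity these equations have exactly one solution. It lies in $J^2\subset[\frac13,\frac23]^2$, since a coordinate outside $J$ would force a pure solution, and there is none. Player 1's conditional expected gap is therefore at least
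$$\tfrac13E\big[|x_2-z_{1t}|\ \big|\ s^{t-1}\big]\ge\tfrac13\int\min\{F_1(z),1-F_1(z)\}\,dz .$$

Fix $z$ in the middle half of $J$. Let $\pi_t$ and $\pi_t^+$ be the probabilities of $z_{1t}\le z$ given $s^{t-1}$ and $s^t$, and put $\bar\pi_t=\min\{\pi_t,1-\pi_t\}$. Then $\pi_{t+1}=(1-q)\pi_t^++qb$, where $b\in[\frac14,\frac34]$. Thus $\bar\pi_t\ge q/4$, which suffices if $q>1/100$.

Let $q\le1/100$. An observation multiplies a probability concerning $z_{1t}$ by at most 3, so the conditional variance of $\pi_t^+$ is at most $2\bar\pi_t^2$. Bounding relative entropy by chi-square gives
$$EH(\pi_t)-EH(\pi_t^+)\le4E\bar\pi_t .$$
We also have
$$H(\pi_{t+1})-H(\pi_t^+)+\bar\pi_{t+1}\ge cq\log(1/q).$$
To see this, suppose by symmetry that $\pi_{t+1}\le\frac12$. By concavity the entropy difference is at least $q(b-\pi_t^+)\log\frac{1-\pi_{t+1}}{\pi_{t+1}}$. If $\pi_{t+1}\le\sqrt q$, this is at least $\frac1{32}q\log(1/q)$. Otherwise it is at least $-\frac12q\log(1/q)$, while $\bar\pi_{t+1}\ge\sqrt q\ge q\log(1/q)$.

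The two inequalities telescope to $\sum_{t\le T}E\bar\pi_t\ge cTq\log(1/q)-C$. Integration over $z$ proves the first assertion.

If $q=1$, any profile $(x_1,x_2)$ based on the past is independent of the current thresholds. If some $x_p\in[\frac14,\frac34]$, then $p$'s expected gap is at least $\eta/8$. Otherwise one player puts probability at least $3/4$ on an action that loses at least $1/12$. ■

**4.2 Proposition:** For every $\delta\in[0,1)$ and $0<\eta\le1$, there is an equilibrium with $d=1$, movement at most $\eta$, and average gap at least $c\eta$.

**Proof:** A single player receives $\theta_t$ from action 1 and zero from action 0. Let $\theta_t=\pm(\eta/k)\operatorname{dist}(t,2k\mathbb Z)$, with an independent fair sign for each cycle of $2k$ periods. She plays 1 exactly when $\theta_t>0$.

Suppose that $\delta\ge\frac12$. In $2k-1$ periods of the next cycle, the expectations give probability $\frac12$ to the action that is wrong for $\theta_t$. These periods have discounted weight at least $(1-\delta)(2k-1)\delta^{4k}\ge c$. So $g_t\ge c|\theta_t|$, and $|\theta_t|$ averages $\eta/2$.

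If $\delta<\frac12$, then $k\le2$. In the first period of each cycle the sign is publicly unknown, and $g_t\ge\eta/8$. ■

The last example lies outside the model of 2.1. It shows that linear dependence on the type cannot be weakened to Lipschitz dependence.

**4.3 Proposition:** For every integer $\ell\ge1$, there are $\eta>0$, a process $\theta_t\in[-1,1]$ with $E(\theta_{t+1}-\theta_t)^2\le\eta^2$, and known 1-Lipschitz functions $b_t$ with the following property. A myopic player who receives $b_t(\theta_t)$ from action 1 and zero from action 0 has an optimal strategy with average gap at least $\eta\sqrt\ell/64$.

**Proof:** Put $M=100\ell$, $\eta=M^{-\ell}$ and $r_j(t)=\operatorname{dist}(t,M^j\mathbb Z)$. Let
$$\theta_t=\eta\ell^{-1/2}\sum_{j=1}^\ell\sigma_j(t)r_j(t),$$
where $\sigma_j(t)$ is an independent fair sign for each cycle of length $M^j$.

Call $t$ *clear* if $r_j(t)\ge10M^{j-1}$ for all $j$. At least four fifths of the periods are clear. In a clear period, two sign vectors whose highest disagreement is at level $i$ give sums differing by at least $2r_i(t)-2M^{i-1}$. This is at least $r_j(t)$ for every $j\le i$. Hence $\frac12\eta\ell^{-1/2}\sigma_j(t)r_j(t)$ is a 1-Lipschitz function of $\theta_t$.

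For each $j$, at least three tenths of the periods are clear and have $r_j(t)\ge M^j/4$. Taking the levels in turn, select one such period, not already selected, in each cycle where this is possible. The selected periods have total density below $1/20$, so at every level at least a quarter of the cycles receive one.

In a period selected for level $j$, let $b_t$ be the function just described. In other periods let $b_t=0$ and let the player choose action 0. No sign is tested twice, so a selected period has gap at least $\eta\ell^{-1/2}M^j/16$. Each level therefore contributes at least $\eta\ell^{-1/2}/64$ to the average. ■

## Appendix

The results below concern random vectors and martingales only. The matrix $P$ plays a role similar to that of the change of density of Lewis (1978) for subspaces of $L^1$. Potentials that add up the widths of an uncertainty set appear in Paes Leme and Schneider (2018). The stopping argument in A.6 is of the kind used by Gundy (1968).

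We use the theorem of John (1948) in the following form: for every norm $N$ on $\mathbb R^d$, there is a symmetric positive definite matrix $M$ with $|Mv|\le N(v)\le\sqrt d\,|Mv|$ for all $v$.

**A.1 Definitions:** Let $w(x)=\sqrt{1+|x|^2}-1$ and $\lambda=1/(100d)$. For a symmetric positive definite matrix $P$, put
$$R_s=(P^2+s^2I)^{-1},\qquad \psi_P(x)=\int_0^\infty w(R_s^{1/2}x)\,ds .$$
The function $\psi_P$ is convex. For a random vector $X$ with $\|X\|_*<\infty$, define
$$\Psi(X,P)=E\psi_P(X)-\lambda\psi_P(EX)+\frac{\operatorname{tr}P}{d},\qquad \Phi(X)=\inf_P\Psi(X,P).$$
These quantities are finite by (8) below, and nonnegative by Jensen's inequality. We write $\Phi(X\mid\mathcal H)$ for the value of $\Phi$ at the conditional law of $X$. Call $X$ *admissible* if $\|X\|_*<\infty$ and $N(v)=E|\langle X,v\rangle|$ is a norm.

Coordinates will refer to an orthonormal eigenbasis of $P$, with eigenvalues $L_1,\dots,L_d$. We write $y=P^{-1}x$ and
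$$r_s(x)=\sqrt{1+x^\top R_sx},\qquad \Gamma(x)=\int_0^\infty\frac{R_sxx^\top R_s}{r_s(x)}\,ds,\qquad U_P(x)=\operatorname{tr}(P\Gamma(x)).$$
Note that
$$\max\Big\{1,\frac{|x_i|}{\sqrt{L_i^2+s^2}}\Big\}\le r_s(x)\le\sqrt{1+|y|^2}. \tag{3}$$

**A.2 Lemma:** The following inequalities hold:
$$\tfrac13\min\{|x|^2,|x|\}\le w(x)\le\min\{|x|^2,|x|\}; \tag{4}$$
$$w(x+z)-w(x)-\langle\nabla w(x),z\rangle\ge c\,w(z)\quad\text{if }|x|\le3; \tag{5}$$
$$\langle z,x\rangle\le w(x)+|z|^2\quad\text{if }|z|\le1; \tag{6}$$
$$\int_0^\infty\min\Big\{\frac{bL}{L^2+s^2},\frac1{\sqrt{L^2+s^2}}\Big\}ds\le C\log(e+b)\quad\text{if }L>0,\ b\ge0; \tag{7}$$
$$|\nabla\psi_P(x)|\le C\sqrt d\,\log(e+|y|); \tag{8}$$
$$\tfrac\pi4(|y|-1)\le U_P(x)\le\sqrt d\,|y|; \tag{9}$$
$$\psi_P(x)\ge c\,L_i\,w(y_i)\quad\text{for each }i. \tag{10}$$

**Proof:** Inequality (4) follows from $w(x)=|x|^2/(1+\sqrt{1+|x|^2})$. The Hessian of $w$ is at least $(1+|x|^2)^{-3/2}I$, which gives (5) for $|z|\le1$. The left side of (5) is convex in $z$ and vanishes at zero, so (4) extends the bound to all $z$. Inequality (6) follows from $\langle z,x\rangle+\sqrt{1-|z|^2}\le\sqrt{1+|x|^2}$.

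Splitting the integral in (7) at $s=bL$ bounds it by $\operatorname{arsinh}b+1$. Since
$$\partial_i\psi_P(x)=\int_0^\infty \frac{x_i}{(L_i^2+s^2)\,r_s(x)}\,ds,$$
(3) and (7) give (8). Next,
$$U_P(x)=\sum_i\int_0^\infty\frac{L_i^3y_i^2}{(L_i^2+s^2)^2\,r_s(x)}\,ds .$$
By (3), this lies between $\frac\pi4|y|^2/\sqrt{1+|y|^2}$ and $\sum_i|y_i|$, which gives (9). Finally, $|R_s^{1/2}x|\ge|y_i|/\sqrt2$ for $s\le L_i$, which gives (10). ■

**A.3 Lemma:** Let $X$ be admissible, with mean $m$. Then $\Psi(X,\cdot)$ has a minimizer $P$, and
$$E\,\Gamma(X)-\lambda\Gamma(m)=P^{-1}/d, \tag{11}$$
$$E|P^{-1}X|\le3. \tag{12}$$
In particular, $|P^{-1}m|\le3$ and $N(v)\le3|Pv|$.

**Proof:** We have $\Psi(X,P)\ge(1-\lambda)E\psi_P(X)+\operatorname{tr}P/d$, so a minimizing sequence is bounded. Suppose that along a subsequence its least eigenvalues tend to zero, with unit eigenvectors tending to $v$. By Fatou's lemma,
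$$\liminf E\psi_P(X)\ge E\int_0^\infty w(\langle X,v\rangle/s)\,ds=\infty,$$
since $N(v)>0$. So the sequence stays in a compact set of positive definite matrices.

The gradient of $\psi_P(x)$ with respect to the symmetric matrix $P^2$ is $-\Gamma(x)/2$. Its norm is at most $|x|\int_0^\infty\|R_s\|^{3/2}ds$. Hence $\Psi(X,\cdot)$ is continuous, the minimum is attained, and we may differentiate under the expectation. The gradient of $\operatorname{tr}P$ with respect to $P^2$ is $P^{-1}/2$, which proves (11).

Multiplying (11) by $P$ and taking traces gives $EU_P(X)-\lambda U_P(m)=1$. With $B=E|P^{-1}X|$, (9) now yields $\frac\pi4(B-1)\le1+B/100$. Thus $B\le3$. ■

From now on $X$ is admissible and $P$ is such a minimizer.

**A.4 Lemma:**

i) For every random vector $Z$ with $\|Z\|_*<\infty$, however it depends on $X$, and every $b>0$,
$$\Phi(X+Z)\le\Phi(X)+C\sqrt d\,\big(b+E[|Z|\log(e+|Z|/b)]\big).$$

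ii) For every finite $\sigma$-field $\mathcal H$,
$$\Phi(X)-E\,\Phi(X\mid\mathcal H)\ge\frac cd\,E\,\psi_P\big(E[X\mid\mathcal H]-m\big).$$

**Proof:** For (i), use $P'=P+bI$. The trace term rises by $b$, and $\psi_{P'}\le\psi_P$. By (8),
$$\psi_{P'}(X+Z)\le\psi_P(X)+C\sqrt d\,|Z|\log\big(e+|P^{-1}X|+|Z|/b\big).$$
Concavity of the logarithm gives
$$|Z|\log\big(e+|P^{-1}X|+|Z|/b\big)\le|Z|\log(e+|Z|/b)+b|P^{-1}X|,$$
and the last term has expectation at most $3b$.

It remains to bound the negative term of $\Psi$. The derivative of $\psi_{P+\tau I}(m)$ in $\tau\ge0$ is $-U_{P+\tau I}(m)\ge-3\sqrt d$. By convexity and (8),
$$\psi_{P'}(m+EZ)\ge\psi_{P'}(m)-C\sqrt d\,E|Z|\ge\psi_P(m)-C\sqrt d\,(b+E|Z|).$$
These estimates prove (i).

For (ii), use the same $P$ for every conditional law. The left side is then at least $\lambda\big(E\psi_P(E[X\mid\mathcal H])-\psi_P(m)\big)$. Since $|R_s^{1/2}m|\le3$, we may apply (5) for each $s$. The linear term has mean zero, and integration over $s$ gives (ii). ■

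**Remarks:** The next lemma is the central estimate. It bounds $P$ above by first absolute moments in every direction, with no assumption on the shape of the law of $X$. The square root of the second moment matrix would not have this property.

**A.5 Lemma:** There is a number $1\le A\le Cd^{5/2}\log(2d)$ such that, for all $v$,
$$v^\top Pv\le A\,|v|\,N(v), \tag{13}$$
$$v^\top Pv\le CA^2\sum_{i=1}^d\min\big\{L_i|v|^2,\ N(v)^2/L_i\big\}. \tag{14}$$

**Proof:** Let $|v|=1$. For given $x$, put $\alpha_s=v^\top R_sx$, $\beta_s=v^\top P^2R_sx$ and $\xi=\langle v,x\rangle$. Then $\beta_s=\xi-s^2\alpha_s$. Multiplying (11) by $v^\top P^2$ on the left and by $v$ on the right gives
$$\frac{v^\top Pv}d=EQ(X)-\lambda Q(m),\qquad\text{where } Q(x)=\int_0^\infty\frac{\alpha_s\beta_s}{r_s(x)}\,ds .$$

We have $\alpha_s\beta_s\le|\alpha_s||\xi|$. By Cauchy–Schwarz, we also have $|\beta_s|\le|Pv|\,r_s(x)$. Therefore, by (3) and (7),
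$$Q(x)\le\sum_i|v_i|\int_0^\infty\frac{|x_i|}{L_i^2+s^2}\min\Big\{\frac{|\xi|}{r_s(x)},|Pv|\Big\}ds\le C\sqrt d\,|\xi|\log\Big(e+\frac{|Pv||y|}{|\xi|}\Big),$$
where the last expression is read as zero if $\xi=0$. Jensen's inequality for the measure weighted by $|\xi|$, together with (12), gives
$$EQ(X)\le C\sqrt d\,N(v)\log\big(e+3|Pv|/N(v)\big).$$

At $x=m$ we have $|y|\le3$ and $|\xi|\le N(v)$. Hence $\int_0^\infty|\alpha_s|\,ds\le3\pi/2$, and
$$\int_0^\infty s^2\alpha_s^2\,ds\le|y|^2\sum_iv_i^2\int_0^\infty\frac{s^2L_i^2}{(L_i^2+s^2)^2}\,ds\le\frac{9\pi}4\,v^\top Pv .$$
So $-Q(m)\le8v^\top Pv+5N(v)$. Since $8\lambda<1/(2d)$, the term in $v^\top Pv$ can be absorbed on the left. This proves (13) with
$$A=Cd^{3/2}\log(e+\kappa),\qquad \kappa=\max_{v\ne0}\frac{|Pv|}{N(v)}<\infty .$$

We now use (13) itself to bound $\kappa$. Let $M$ be John's matrix for $N$. Then $v^\top Pv\le A\sqrt d\,|v||Mv|$. By the Courant–Fischer theorem, each ordered eigenvalue of $P$ is at most $A\sqrt d$ times the corresponding eigenvalue of $M$. Thus $\det(MP^{-1})\ge(A\sqrt d)^{-d}$. On the other hand $|Mv|\le N(v)\le3|Pv|$, so every singular value of $MP^{-1}$ is at most 3. It follows that
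$$\kappa\le\|PM^{-1}\|\le(3A\sqrt d)^d .$$
Writing $\ell=\log(e+\kappa)$, we obtain $\ell\le Cd\log(2d)+d\log\ell$. Since $d\log\ell\le\ell/2+d\log(2d)$, we have $\ell\le Cd\log(2d)$. This is the required bound on $A$.

For (14), let $v\neq0$ and write $v=v^++v^-$, where $v^+$ is the component on the eigenvalues exceeding $N(v)/|v|$. Let $L^+$ be the least of these eigenvalues and $L^-$ the greatest of the others. Terms referring to an empty group are omitted. Then $(v^-)^\top Pv^-\le L^-|v|^2$ and $N(v^-)\le3L^-|v|$. Apply (13) to $v^+$ and use $|v^+|^2\le(v^+)^\top Pv^+/L^+$ to get
$$(v^+)^\top Pv^+\le A^2\frac{N(v^+)^2}{L^+}\le2A^2\Big(\frac{N(v)^2}{L^+}+9L^-|v|^2\Big).$$
Both $N(v)^2/L^+$ and $L^-|v|^2$ are terms of the sum in (14). ■

**A.6 Lemma:** Let $(Z_j)_{j=0}^K$ be a real martingale with $Z_0=0$. Let $\nu$ be the first $j$ with $|Z_j|>1$, or $K$ if there is none. Then
$$\Pr(\nu<K)+E|Z_K-Z_\nu|+E\sum_{j\le\nu}w(Z_j-Z_{j-1})\le C\,Ew(Z_K).$$

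**Proof:** By convexity, $Ew(Z_\nu)\le Ew(Z_K)$. Summing (5) up to $\nu$ bounds the third term. On $\{\nu<K\}$ we have $1<|Z_\nu|\le3w(Z_\nu)$. This bounds the first term. Together with $|Z_K|\le1+w(Z_K)$, it also bounds the second. ■

**A.7 Lemma:** Let $\mathcal H_0\subset\dots\subset\mathcal H_K$ be finite $\sigma$-fields, with $\mathcal H_0$ trivial. Let $X$ be admissible with law $\mu$, and put $m_j=E[X\mid\mathcal H_j]$. Let $(a_j)$ be a martingale in the unit ball of $\mathbb R^d$, with increments $D_j$. Suppose that

a) $m_j=m_{j-1}$ for even $j$; and

b) for each $x$ there is a nonnegative martingale $(Y_j(x))$, measurable in $x$, whose increment at each odd $j$ is $-\langle x,D_j\rangle$.

Suppose that $G=\int Y_0(x)\,\mu(dx)$ is finite. Then
$$E\langle X,a_K-a_0\rangle\le\frac G4+Cd^{10}\log^2(2d)\,\big[\Phi(X)-E\,\Phi(X\mid\mathcal H_K)\big].$$

**Proof:** We first show that
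$$E\sum_{j\text{ odd}}D_j^\top PD_j\le Cd^8\log^2(2d)\,G. \tag{15}$$

The set $\{\int\chi(x)\,x\,\mu(dx):|\chi|\le1\}$ is compact and convex, and its support function is $N$. It therefore contains the rows $z_1,\dots,z_d$ of John's matrix for $N$. Fix such a row $z$, with its function $\chi$, and fix $L>0$. Define the martingale
$$Z_j=\frac1L\int\chi(x)\big(Y_0(x)-Y_j(x)\big)\mu(dx).$$
Its odd increments are $\langle z,D_j\rangle/L$. Since $Y_j(x)\ge0$, we have $Ew(Z_K)\le E|Z_K|\le2G/L$.

Let $\nu$ be as in Lemma A.6. For odd $j\le\nu$, (4) and $|D_j|\le2$ give
$$\min\{|D_j|^2,\ \langle z,D_j\rangle^2/L^2\}\le6\,w(Z_j-Z_{j-1}).$$
For the later steps,
$$E\sum_{j>\nu}|D_j|^2=E\big(|a_K|^2-|a_\nu|^2\big)\le\Pr(\nu<K).$$
Lemma A.6 now yields
$$E\sum_{j\text{ odd}}\min\big\{L|D_j|^2,\ \langle z,D_j\rangle^2/L\big\}\le CG .$$
Since $N(v)^2\le d\sum_l\langle z_l,v\rangle^2$, inequality (14) gives
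$$v^\top Pv\le CA^2d\sum_{i,l}\min\big\{L_i|v|^2,\ \langle z_l,v\rangle^2/L_i\big\}.$$
There are $d^2$ pairs $(i,l)$, so (15) follows.

Now fix $i$ and apply Lemma A.6 to a second martingale, $Z_j=(m_{j,i}-m_{0,i})/L_i$. By (a), it moves only at odd steps. For $0<\gamma\le\frac12$, inequality (6) gives
$$\begin{aligned}
E[Z_Ka_{K,i}]&\le E|Z_K-Z_\nu|+E\sum_{j\le\nu,\ j\text{ odd}}(Z_j-Z_{j-1})D_{j,i}\\
&\le\frac C\gamma\,Ew(Z_K)+\gamma\,E\sum_{j\text{ odd}}D_{j,i}^2 .
\end{aligned}$$
Multiply by $L_i$ and sum over $i$. The left side becomes $E\langle m_K-m_0,a_K\rangle=E\langle X,a_K-a_0\rangle$. By (10), Lemma A.4(ii) and (15),
$$E\langle X,a_K-a_0\rangle\le\frac{Cd^2}\gamma\big[\Phi(X)-E\,\Phi(X\mid\mathcal H_K)\big]+C\gamma\,d^8\log^2(2d)\,G .$$
Take $\gamma=c/(d^8\log^2(2d))$ with $c$ sufficiently small. ■
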